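# An Adaptive Gauss–Markov Theorem for Nonparametric Mixed-Effects Models with Unknown Variance Components

Claude

*Autonomous unpublished manuscript*

The extended Gauss–Markov theorem of Huang and Lu gives the best linear unbiased predictor (BLUP) in a nonparametric mixed-effects model whose variance ratio is known. This article removes that assumption and allows any finite number of unknown variance components. Suppose that the standardized coefficients of the random effects and of the noise are independent, with bounded densities and bounded moments of some order $p>4$. Let $d$ be the effective sample size for the variance components. We construct one predictor whose mean square error, for every linear functional, is at most $1+C/d$ times that of the BLUP, provided $d$ exceeds a threshold. Neither $C$ nor the threshold depends on the design, the operator, the kernels or the true variances. In the Gaussian case the excess error has the optimal order among equivariant predictors, for every design and target. Counterexamples show that independence and the density bound cannot be dropped, and that moments of order below four do not suffice.

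AMS subject classifications: 62G05, 62J10, 62H12.

Key words and phrases: nonparametric mixed-effects; Gauss–Markov theorem; empirical BLUP; variance components; oracle inequality; heavy tails; deconvolution.

## 1. INTRODUCTION

Let a function $f$ be observed through a known linear mapping $A$ in additive noise,

$$Y=Af+\sigma\varepsilon,\qquad f(t)=\sum_{j=1}^m\beta_j\phi_j(t)+\sum_{k=2}^K\delta_kZ_k(t).\tag{1.1}$$

The functions $\phi_j$ are known and the $\beta_j$ are unknown constants. The processes $\varepsilon,Z_2,\dots,Z_K$ are centered, and their covariance kernels are known. The data may be a finite vector or a whole process. Write $\theta=(\sigma^2,\delta_2^2,\dots,\delta_K^2)\in(0,\infty)^K$.

For $K=2$, Huang and Lu (2001, Theorem 2.2) obtained the BLUP of $f(t)$, extending the parametric result of Harville (1976). Their predictor requires the ratio $\delta_2/\sigma$, and they propose it as an oracle for data-driven methods. We determine how closely this oracle can be matched when $\theta$ is unknown.

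Assume that the coefficients of the processes are independent, with bounded densities and bounded moments of an order $p>4$. We construct an estimator of $\theta$ whose plug-in predictor $\hat f$ satisfies

$$E(\hat f(t)-f(t))^2\le\Big(1+\frac{C}{d(\theta)}\Big)E(\hat f_{BLUP}(t)-f(t))^2\qquad\text{whenever }d(\theta)\ge d_0.\tag{1.2}$$

Here $2/d(\theta)$ is the largest of the Gaussian Cramér–Rao bounds for the $\log\theta_k$, after the fixed effects are eliminated. The inequality holds for every $t$ at which the BLUP exists, and likewise for other linear functionals. The constants depend only on $K$ and on the moment and density assumptions. No condition is placed on spectra, leverages or the range of $\theta$, and the covariance operators need not commute.

Plug-in predictors have a long history in finite-dimensional mixed models (Kackar and Harville, 1984; Prasad and Rao, 1990; Lahiri and Rao, 1995; Das, Jiang and Rao, 2004; Chen, Lahiri and Rao, 2025). That theory is asymptotic and imposes regularity conditions on the design. The obstacle to a uniform result is that a rare, gross error in estimating $\theta$ can be arbitrarily costly. Heavy tails make such errors more likely, and the coefficients cannot be trimmed because they are not observed. Our key lemma overcomes this by deleting a bounded number of directions from the data.

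Section 2 proves the main theorem and compares it with earlier work. A matching Gaussian lower bound is in Section 3. Section 4 examines the need for the distributional conditions. Examples and discussion follow in Section 5.

## 2. THE ADAPTIVE GAUSS–MARKOV THEOREM

2.1. *Preliminaries.* We first express the model in terms of its coefficients.

- Each of the $K$ processes is a series in known functions, such as its Karhunen–Loève or wavelet series. The coefficients $\xi_i$, $i\in I_k$, are uncorrelated, with mean zero and variance one. The sets $I_k$ are countable and disjoint.

- Let $H=\ell_2(I_1\cup\dots\cup I_K)$, with norm $|\cdot|$. For $c\in\mathbb R^K$, the operator $D_c$ multiplies the coordinates in $I_k$ by $c_k$. Put
$$\xi(h)=\sum_ih_i\xi_i,\qquad X(h)=\xi(D_\theta^{1/2}h),\qquad\langle h,h'\rangle_\theta=\langle D_\theta h,h'\rangle.$$
The norm of the last inner product is $|\cdot|_\theta$.

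- Every observation has the form $x^T\beta+X(h)$ for a known pair $(x,h)\in\mathbb R^m\times H$. The closed span $\mathscr O$ of these pairs represents the linear statistics. Let $G=\{h:(0,h)\in\mathscr O\}$. The statistics $X(h)$, $h\in G$, are the *contrasts*.

- A *target* is a variable $L=x^T\beta+X(h)$ that has a linear unbiased predictor. If $\beta$ is identifiable, every $f(t)$ of finite variance is a target.

- Two linear unbiased predictors differ by a contrast. Hence the BLUP $\hat L_\theta$ is given by a projection, as in Parzen (1961). If $\Pi_\theta$ is the $\langle\cdot,\cdot\rangle_\theta$-orthogonal projection onto $G$, then
$$L-\hat L_\theta=X(a_\theta),\qquad\Pi_\theta a_\theta=0.$$
Its mean square error at $\theta$ is $R(\theta)=|a_\theta|_\theta^2$.

- Let $S_\theta(c)$ be the restriction of $\Pi_\theta D_{c/\theta}$ to $G$. It represents the form $\langle D_ch,h'\rangle$ on $(G,|\cdot|_\theta)$. Let $\|c\|_\theta\in[0,\infty]$ be its Hilbert–Schmidt norm. For finitely many observations, $\frac12\|c\|_\theta^2$ is the information of the Gaussian restricted likelihood in the direction $c$. The *effective sample size* is
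$$d(\theta)=\inf_{c\ne0}\frac{\|c\|_\theta^2}{\max_k(c_k/\theta_k)^2}.$$
Thus
$$\|S_\theta(c)\|_{op}\le\max_k|c_k|/\theta_k\le d(\theta)^{-1/2}\|c\|_\theta.\tag{2.1}$$

- Let $M=M(\theta,\theta')=\max_k\max(\theta_k/\theta_k',\theta_k'/\theta_k)$. The norms $|\cdot|_\theta$ and $|\cdot|_{\theta'}$ differ by at most the factor $M^{1/2}$, so
$$\|c\|_{\theta'}\le M\|c\|_\theta,\qquad d(\theta')\le M^4d(\theta).\tag{2.2}$$
In particular, the subspace $\mathscr C=\{c:\|c\|_\theta<\infty\}$ does not depend on $\theta$. We assume $d>0$, so that $\|\cdot\|_\theta$ comes from an inner product $[\cdot,\cdot]_\theta$ on $\mathscr C$.

- Put $b_\theta(c)=\Pi_\theta D_{c/\theta}a_\theta$. The normal equations for $\Pi_u$ give
$$\hat L_u-\hat L_\theta=X(\Pi_ua_\theta)=X\big(S_\theta(u)^{-1}b_\theta(u-\theta)\big),\qquad u\in(0,\infty)^K.\tag{2.3}$$
For an orthonormal basis $(c^{j})$ of $(\mathscr C,\|\cdot\|_\theta)$, define
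$$g(\theta)=2\sum_j|b_\theta(c^{j})|_\theta^2.$$
This is the correction term of Kackar and Harville (1984), commonly written $g_3$. By (2.1), $g\le2KR/d$.

Two conditions are imposed for the rest of this section.

*Independence condition.* The $\xi_i$ are independent. They need not be identically distributed.

*Moment and density condition.* For some $p>4$ and $\mu\ge1$, every $\xi_i$ satisfies $E|\xi_i|^p\le\mu$ and has a density bounded by $\mu$.

Constants $C$ depend only on $K,p,\mu$, and on the exponents $q,r$ where these appear. The $L^r$ norm is $\|\cdot\|_{(r)}$. For a self-adjoint Hilbert–Schmidt operator $Q$ on $H$, let $\chi(Q)=\sum_{i,j}Q_{ij}(\xi_i\xi_j-E\xi_i\xi_j)$. Three known inequalities will be used.

(i) Whittle (1960): $\|\xi(h)\|_{(p)}\le C|h|$ and $\|\chi(Q)\|_{(p/2)}\le C\|Q\|_{HS}$.

(ii) The Rosenthal–Burkholder inequality (Pinelis, 1994): for martingale differences $y_i$ in a Hilbert space and $r\ge2$,
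$$E\Big|\sum y_i\Big|^r\le C_r\Big\{E\Big(\sum E_{i-1}|y_i|^2\Big)^{r/2}+\sum E|y_i|^r\Big\}.$$
For independent centered terms bounded by $b$, the $L^r$ norm of the sum is therefore at most $C_r\{(\sum E|y_i|^2)^{1/2}+b\}$.

(iii) Rudelson and Vershynin (2015, Theorem 1.1): if a vector has finitely many independent coordinates with densities bounded by $\mu$, its orthogonal projection onto an $n$-dimensional subspace has density at most $(C\mu)^n$, with $C$ absolute. Hence a linear image of $\xi$ in $\mathbb R^n$ with covariance at least $\lambda I$ has density at most $(C\mu/\sqrt\lambda)^n$. For an infinite series, apply this to a long partial sum and convolve with the remainder.

With infinitely many observations, some variance components may be determined exactly. Let $y^{(n)}$ consist of the first $n$ contrasts from an orthonormal basis of $G$. Its covariance $\Sigma_n(\theta)$ is linear in $\theta$. The convex sets $\{c:\|\Sigma_n(c)\|_{HS}\le1\}$ are eventually compact and decrease to a subset of $\mathscr C$.

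If a linear functional $\lambda$ vanishes on $\mathscr C$, its supremum over these sets thus tends to zero. So $\lambda(c)=\operatorname{tr}Q_n\Sigma_n(c)$ with $\|Q_n\|_{HS}\to0$. By (i), $y^{(n)T}Q_ny^{(n)}\to\lambda(\theta)$ almost surely along a fixed subsequence.

We may therefore treat the coset $\theta+\mathscr C$ as known. A rule that is measurable for each fixed coset is measurable for the completion of each law in the model. If $\mathscr C=\{0\}$, then $d=\infty$, $g=0$ and $\theta$ itself is recovered. From now on $d<\infty$.

2.2. *Estimation of the Variance Components.* The following is the key lemma. It says that a quadratic form concentrates to any polynomial order once a few directions are deleted.

**LEMMA 2.1.** *Let $q\ge1$. There are integers $s,\kappa$, depending only on $p,q$, with the following property. Let $t_i\in\mathbb R^n$ and $T=\sum t_it_i^T$ satisfy $\|T\|_{HS}\le\epsilon\le1/2$. Let $U$ be symmetric with $\|U\|_{op}\le1$. There is a family $\mathscr F$ of at most $\epsilon^{-\kappa}$ subspaces of dimension at most $s$, determined by $(t_i),\epsilon,p,q$, for which the following holds.*

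*Call $v$ clean if $|Pv|\le0.01$ and $|PUv|\le0.01$ whenever $P$ is the orthogonal projection onto a sum of two members of $\mathscr F$. Let $z=\sum\sigma_i\xi_it_i$, with constants $0\le\sigma_i\le1$. Then, with probability at least $1-C\epsilon^q$,*
$$z=v+w,\qquad w\in\bigcup\mathscr F,\qquad v\text{ is clean},\qquad|v^TUv-Ez^TUz|\le0.01.$$

*Proof.* Discard zero vectors. Put $x_i=\sigma_i\xi_i$, $\ell_i=|t_i|^2$ and $\eta=\sqrt\epsilon$. Then $\ell_i\le\epsilon$ and $\sum\ell_i^2\le\epsilon^2$.

Call $i$ *large* if $\ell_ix_i^2>\eta$. This has probability at most $\mu(\ell_i/\eta)^{p/2}$, and these probabilities sum to at most $\mu\epsilon$. With $s=\lceil q\rceil$, independence shows that more than $s$ indices are large with probability at most $(\mu\epsilon)^{s+1}$.

Let $b=1+\lceil2q/(p-4)\rceil$ and $I_*=\{i:\ell_i>\epsilon^b\}$. Some index outside $I_*$ is large with probability at most
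$$\mu\epsilon\,(\epsilon^{b-1/2})^{p/2-2}\le\mu\epsilon^q.$$
Let $\mathscr F$ consist of the spans of at most $s$ vectors $t_i$ with $i\in I_*$. Since $|I_*|\le\epsilon^{2-2b}$, we can take $\kappa=2bs$.

Let $\bar x_i=x_i1\{i\text{ is not large}\}$ and $v=\sum\bar x_it_i$. We have shown that $z-v\in\bigcup\mathscr F$ with probability at least $1-C\epsilon^q$. It remains to control $v$.

Write $m_i=E\bar x_i$, $x_i^\circ=\bar x_i-m_i$ and $v^\circ=\sum x_i^\circ t_i$. The third and fourth moments give
$$|m_i|\le\mu\ell_i/\eta,\qquad0\le Ex_i^2-E(x_i^\circ)^2\le2\mu\ell_i/\eta.$$
Consequently
$$|v-v^\circ|^2\le\|T\|_{op}\sum m_i^2\le\mu^2\epsilon^2,\qquad|Ev^{\circ T}Uv^\circ-Ez^TUz|\le2\mu\epsilon^{3/2}.\tag{2.4}$$
Fix $r\ge4$. Since $|x_i^\circ|\le2(\eta/\ell_i)^{1/2}$, inequality (ii) gives, for any vector $e$ and a sum over any set of indices,
$$\Big\|\sum x_i^\circ\langle t_i,e\rangle\Big\|_{(r)}\le C\sqrt\eta\,|e|.\tag{2.5}$$

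Put $\gamma_{ij}=t_i^TUt_j$. Then $|\gamma_{ii}|\le\ell_i$, $\sum_i\gamma_{ij}^2\le\epsilon\ell_j$ and $\sum_{i,j}\gamma_{ij}^2\le\epsilon^2$. By (ii), the centered diagonal part of $v^{\circ T}Uv^\circ$ has $L^r$ norm at most $C\eta$.

The off-diagonal part is the martingale $2\sum x_i^\circ\zeta_i$, where $\zeta_i=\sum_{j<i}\gamma_{ij}x_j^\circ$. The sequence $(\zeta_i)$ is a sum over $j$ of independent $\ell_2$-valued terms. These are bounded by $2\sqrt{\epsilon\eta}$ and have total variance at most $\epsilon^2$. Hence $\|(\sum\zeta_i^2)^{1/2}\|_{(r)}\le C\eta$. By (2.5),
$$\sum_iE|x_i^\circ|^rE|\zeta_i|^r\le C\sum_i(\eta/\ell_i)^{(r-4)/2}(\ell_i\eta)^{r/2}\le C\eta^r.$$
So (ii) bounds the $L^r$ norm of the off-diagonal part by $C\eta$ as well. Together with (2.4) and (2.5), this yields
$$\|v^TUv-Ez^TUz\|_{(r)}\le C\eta,\qquad\|\langle v,e\rangle\|_{(r)}\le C\sqrt\eta\,|e|.$$

Cleanness follows from at most $4s\epsilon^{-2\kappa}$ inequalities $|\langle v,e\rangle|\le0.01/\sqrt{2s}$ with $|e|\le1$. By Markov's inequality, each of these, and the quadratic condition, fails with probability at most $C\epsilon^{r/4}$. Take $r=4(q+2\kappa)$. Q.E.D.

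For a threshold $d_0\ge1$, let $\Theta_*$ be the set of positive parameters in the known coset with $d\ge d_0$. On $\Theta_*$ put
$$\Psi(\theta,\theta')=\max(\|\theta-\theta'\|_\theta,\|\theta-\theta'\|_{\theta'}).$$
By (2.1), $M(\theta,\theta')\le1+\Psi(\theta,\theta')$. Say that $\theta\in\Theta_*$ is *near* $\vartheta$ if $\Psi(\theta,\vartheta)\le1$.

**LEMMA 2.2.** *Let $q\ge1$. There is a threshold $d_0$, depending only on $p,q$, such that the following holds. For $\vartheta,\vartheta'\in\Theta_*$ with $\psi=\Psi(\vartheta,\vartheta')>1$, there is a test between them that is an even function of the contrasts. If the true parameter is near either point, the test chooses the other with probability at most $C\psi^{-q}$.*

*Proof.* Take $s,\kappa$ from Lemma 2.1 with exponent $4q$. Set $n_0=\lceil s+2\kappa+8q\rceil$ and $d_0=2n_0$. We may assume that $\psi$ exceeds a large constant depending on $p,q$, since otherwise any test will do. By symmetry, let $\psi=\|\vartheta'-\vartheta\|_\vartheta$.

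Diagonalizing $S_\vartheta(\vartheta'-\vartheta)$ gives contrasts $y_n$ with covariance $I$ at $\vartheta$ and $\operatorname{diag}(\alpha_n)$ at $\vartheta'$. By (2.1),
$$\sum_n(\alpha_n-1)^2=\psi^2,\qquad(\alpha_n-1)^2\le\psi^2/d_0.\tag{2.6}$$

*Case I. At least $n_0$ of the $\alpha_n$ exceed $\sqrt\psi$.* Let $y$ consist of $n_0$ corresponding contrasts, and put $z=\psi^{-1/8}y$. Let $t_i$ be the coefficient of $\xi_i$ in $z$ at the parameter $2\vartheta$. Apply Lemma 2.1 with $U=I$ and $\epsilon=2\sqrt{n_0}\,\psi^{-1/4}$. Choose $\vartheta$ if and only if $z$ lies within distance one of $\bigcup\mathscr F$.

If $\theta$ is near $\vartheta$, then $\theta\le2\vartheta$ and $E|z|^2\le2n_0\psi^{-1/4}\le1/2$. The lemma bounds the error probability by $C\psi^{-q}$.

If $\theta$ is near $\vartheta'$, the covariance of $z$ is at least $\frac12\psi^{1/4}I$. Apply (iii) to the projection of $z$ onto the orthogonal complement of each member of $\mathscr F$. The error probability is at most $C\psi^{\kappa/4-(n_0-s)/8}\le C\psi^{-q}$.

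*Case II. Fewer than $n_0$ of the $\alpha_n$ exceed $\sqrt\psi$.* By (2.6), there is a finite set of indices with $\alpha_n\le\sqrt\psi$ on which $\sum(\alpha_n-1)^2\ge\psi^2/4$. Restrict $y$ to this set, and put
$$B=\operatorname{diag}(\alpha_n),\qquad Q=\frac{B-I}{\|B-I\|_{HS}^2},\qquad z=|Q|^{1/2}y,\qquad U=\operatorname{sign}Q.$$
Then $\|Q\|_{HS}\le2/\psi$. The quantity $Ez^TUz-\operatorname{tr}Q$ equals $0$ at $\vartheta$ and $1$ at $\vartheta'$. By the Cauchy–Schwarz inequality, it changes by at most $\|Q\|_{HS}$ near $\vartheta$, and by at most $\|B^{1/2}QB^{1/2}\|_{HS}\le2/\sqrt\psi$ near $\vartheta'$. Both changes are below $0.1$.

All these parameters are at most $2(\vartheta+\vartheta')$. Let $t_i$ be the coefficient of $\xi_i$ in $z$ at this last parameter. Lemma 2.1 applies with $\epsilon=8/\sqrt\psi$. Choose $\vartheta$ if and only if $z=v+w$ for some $w\in\bigcup\mathscr F$ and some clean $v$ with $v^TUv\le\operatorname{tr}Q+1/2$. This region is symmetric and $\sigma$-compact.

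Near $\vartheta$, the test is correct on the event of Lemma 2.1. Near $\vartheta'$, that event provides a decomposition $z=v'+w'$ with $v'^TUv'\ge\operatorname{tr}Q+0.89$. If the test chose $\vartheta$, then $v'-v$ would lie in a sum of two members of $\mathscr F$. With $P$ the projection onto this sum, we would have
$$0.39\le v'^TUv'-v^TUv=\langle PU(v+v'),P(v'-v)\rangle\le(0.02)^2,$$
which is impossible. Q.E.D.

We combine these tests by the tournament method of Birgé (2006).

**LEMMA 2.3.** *Let $r\ge1$. For a threshold $d_0$ depending only on $K,p,r$, there is an estimator $\tilde\theta$, even in the contrasts and with values in a countable set $\Lambda\subset\Theta_*$, such that for every $\theta\in\Theta_*$,*
$$E\{1+\Psi(\tilde\theta,\theta)\}^r\le C,\qquad\sum_{\vartheta\in\Lambda}\{1+\Psi(\vartheta,\theta)\}^{-2K-1}\le C.\tag{2.7}$$

*Proof.* Use Lemma 2.2 with $q=r+2K+1$. Let $\Lambda$ be a maximal subset of $\Theta_*$ whose distinct points satisfy $\Psi>1$.

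For $x\ge1$, the points of $\Lambda$ with $\Psi(\vartheta,\theta)\le x$ lie in a $\|\cdot\|_\theta$-ball of radius $x$. By (2.2), they are $1/(2x)$-separated in that norm. Comparing volumes bounds their number by $(1+4x^2)^K$. This proves countability and the second bound.

Test every pair in $\Lambda$. Let $\rho(\vartheta)$ be the supremum of $\lceil\Psi(\vartheta,\vartheta')\rceil$ over the points $\vartheta'$ that beat $\vartheta$, or zero if there are none. Let $\tilde\theta$ be the first minimizer of $\rho$ in a fixed enumeration.

By maximality, $\theta$ is near some $\vartheta^\circ\in\Lambda$. Lemma 2.2 gives
$$E\rho(\vartheta^\circ)^r\le C\sum_{\vartheta\ne\vartheta^\circ}\Psi(\vartheta,\vartheta^\circ)^{r-q}\le C.$$
If $\tilde\theta\ne\vartheta^\circ$, one of them beats the other. Hence $\Psi(\tilde\theta,\vartheta^\circ)\le\max\{\rho(\tilde\theta),\rho(\vartheta^\circ)\}=\rho(\vartheta^\circ)$. Finally, (2.2) and the triangle inequality give $\Psi(\tilde\theta,\theta)\le2\Psi(\tilde\theta,\vartheta^\circ)+1$. Q.E.D.

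Fix $r=24p(K+1)/(p-4)$. This fixes $d_0$ and $\tilde\theta$. We refine $\tilde\theta$ by one scoring step, in the manner of Le Cam (1956).

For $\vartheta\in\Lambda$ and $c$ in a basis of $\mathscr C$, let $\lambda_n$ and $h_n$ be the eigenvalues and $\langle\cdot,\cdot\rangle_\vartheta$-orthonormal eigenvectors of $S_\vartheta(c)$. Define $\Gamma_\vartheta\in\mathscr C$ by
$$[\Gamma_\vartheta,c]_\vartheta=\sum_n\lambda_n\{X(h_n)^2-1\}.\tag{2.8}$$
Since $\theta-\vartheta\in\mathscr C$, the means of the partial sums converge to $[\theta-\vartheta,c]_\vartheta$. By (i), the series converges in mean square, and almost surely along a fixed subsequence.

**DEFINITION.** Put $\hat\theta=\tilde\theta+\Gamma_{\tilde\theta}$ if $\|\Gamma_{\tilde\theta}\|_{\tilde\theta}\le\frac12d(\tilde\theta)^{1/2}$, and $\hat\theta=\tilde\theta$ otherwise. If $\Theta_*$ is empty, take any fixed value. The *adaptive BLUP* of $L$ is $\hat L=\hat L_{\hat\theta}$.

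By (2.1), $M(\hat\theta,\tilde\theta)\le2$. The estimator $\hat\theta$ depends on the data, the design and $p$, but not on the target.

2.3. *Adaptive Gauss–Markov Theorem.* The product of a squared quadratic form and a squared linear form involves sixth moments. The next lemma shows that truncation reduces this to four.

**LEMMA 2.4.** *If $\|Q\|_{HS}\le1$, $\|Q\|_{op}\le1/D$ and $|h|\le1$, then*
$$E\big[\min\{\chi(Q)^2,D|\chi(Q)|\}\,\xi(h)^2\big]\le C.$$

*Proof.* Put $u_i=Q_{ii}\xi_i^21\{|Q_{ii}|\xi_i^2\le D\}$ and $v_i=|Q_{ii}|\xi_i^21\{|Q_{ii}|\xi_i^2>D\}$. Write $\chi(Q)=\chi_0+\chi_1+\chi_2$, where $\chi_0$ is the off-diagonal part, $\chi_1=\sum(u_i-Eu_i)$, and $|\chi_2|\le\sum(v_i+Ev_i)$. The minimum in the statement is at most $9(\chi_0^2+\chi_1^2+D|\chi_2|)$.

By (ii) and Minkowski's inequality, martingale differences satisfy $\|\sum y_i\|_{(4)}^2\le C\sum\|y_i\|_{(4)}^2$. Two applications give $\|\chi_0\|_{(4)}\le C$, so $E\chi_0^2\xi(h)^2\le C$.

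Both $Eu_i^2$ and $DEv_i$ are at most $\mu Q_{ii}^2$. Both $Eu_i^2\xi_i^2$ and $DEv_i\xi_i^2$ are at most $\mu D|Q_{ii}|\le\mu$. Expanding by independence gives
$$E\chi_1^2\xi(h)^2\le\sum h_i^2E[(u_i-Eu_i)^2\xi_i^2]+3\sum Eu_i^2\le C,$$
$$DE|\chi_2|\xi(h)^2\le D\sum(h_i^2Ev_i\xi_i^2+2Ev_i)\le3\mu.$$
Q.E.D.

Let $\mathbf1=(1,\dots,1)$ and $S=S_{\mathbf1}$. An *envelope* is a nonrandom countable convex combination of variables $|\xi(h)|$ with $|h|\le1$. By convexity, an envelope $W$ has $\|W\|_{(4)}\le C$, and it may replace $\xi(h)$ in Lemma 2.4.

**LEMMA 2.5.** *For $b\in G$, the process $u\mapsto\xi(S(u)^{-1}b)$ on $(0,\infty)^K$ has a continuous version. There is an envelope $W$ such that, almost surely,*
$$|\xi(S(u)^{-1}b)|\le C|b|M(u,\mathbf1)^2W\qquad\text{for all }u,$$
$$|\xi(S(u)^{-1}b)-\xi(b)|\le C|b|\max_k|u_k-1|\,W\qquad\text{if }\max_k|u_k-1|\le1/(2K).$$

*Proof.* Let $u_k=v_k(1+x_k)$ with $|x_k|\le1/(2K)$. Then
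$$S(u)^{-1}=S(v)^{-1/2}\sum_{n\ge0}\Big(-\sum_kx_kB_k\Big)^nS(v)^{-1/2},$$
where the $B_k$ are nonnegative operators, depending on $v$, whose sum is $I$. Applied to $b$, the $n$th term expands into $K^n$ fixed vectors of norm at most $M(v,\mathbf1)|b|$. Their coefficients are bounded by $(2K)^{-n}$.

The corresponding random series therefore converges uniformly almost surely. It is bounded by $2M(v,\mathbf1)|b|W_v$ for an envelope $W_v$.

These neighborhoods cover $(0,\infty)^K$ as $\log v$ runs through $(4K)^{-1}\mathbb Z^K$, and $\sum_vM(v,\mathbf1)^{-1}\le C$. Taking $W$ proportional to $\sum_vM(v,\mathbf1)^{-1}W_v$ proves the first bound. For the second, take $v=\mathbf1$ and omit the term $n=0$. Q.E.D.

The same series converge with $X$ in place of $\xi$, whatever the true parameter. By (2.3), they give a version of $\hat L_u$ that is continuous in $u$, and this is the version evaluated at $\hat\theta$.

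**THEOREM 2.6 (Adaptive Gauss–Markov Theorem).** *Assume the independence condition and the moment and density condition. There are constants $d_0=d_0(K,p)$ and $C=C(K,p,\mu)$ such that the following holds for every $\beta$, every $\theta$ with $d(\theta)\ge d_0$, and every target $L$. With $R,g,d$ evaluated at $\theta$,*
$$E(\hat L-\hat L_\theta)^2\le Cg,\tag{2.9}$$
$$|E(\hat L-L)^2-R|\le C\sqrt{gR/d}\le C\sqrt{2K}\,R/d.\tag{2.10}$$
*If the $\xi_i$ are symmetric, $\hat L$ is unbiased. If they are Gaussian, then*
$$|E(\hat L-L)^2-R-g|\le Cg/\sqrt d.\tag{2.11}$$
*If $d=\infty$, then $\hat L=\hat L_\theta$ almost surely.*

*Proof.* The last statement was proved in Section 2.1. For the others, rescale the coordinates so that $\theta=\mathbf1$ and $X=\xi$, and drop the subscript $\theta$. Operators on $G$ are extended by zero to $H$.

For an orthonormal basis $(c^j)$ of $\mathscr C$, put $Q_j=S(c^j)$ and $b_j=b(c^j)$. Then $\|Q_j\|_{HS}=1$, $\|Q_j\|_{op}\le d^{-1/2}$ and $|b_j|\le\sqrt g$. We shall compare
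$$\Delta=\hat L-\hat L_\theta\qquad\text{with}\qquad\Delta_1=\sum_j\chi(Q_j)\xi(b_j).$$

With $B=S(\vartheta)$, we have $S_\vartheta(c)=B^{-1}S(c)$. Hence (2.8) reads
$$\vartheta+\Gamma_\vartheta=\theta+N_\vartheta,\qquad[N_\vartheta,c]_\vartheta=\chi(B^{-1}S(c)B^{-1}).$$
Let $N=\sum_j\chi(Q_j)c^j$ and $\tau_\vartheta=1+\Psi(\vartheta,\theta)$.

Suppose $\tau_\vartheta\le\sqrt d/100$. Then $\|B-I\|_{op}\le\tau_\vartheta/\sqrt d$, so $\|B^{-1}Q_jB^{-1}-Q_j\|_{HS}\le C\tau_\vartheta/\sqrt d$. By (2.1) and (2.2), the inverse of the Gram matrix $([c^j,c^l]_\vartheta)$ is also within $C\tau_\vartheta/\sqrt d$ of the identity. Inequality (i) now gives
$$\big\|\sqrt d\,\|N_\vartheta-N\|\big\|_{(p/2)}\le C\tau_\vartheta.$$

Put $\tau=\tau_{\tilde\theta}$, $\Omega=\{\tau\le\sqrt d/100\}$ and $J=\sqrt d\,\|N_{\tilde\theta}-N\|1_\Omega$. By Hölder's inequality, (2.7) and the choice of $r$,
$$\|J\|_{(2)}\le C\sum_\vartheta\tau_\vartheta P(\tilde\theta=\vartheta)^{1/2-2/p}\le C\sum_\vartheta\tau_\vartheta^{1-r(1/2-2/p)}\le C.\tag{2.12}$$

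Let $V=\|N\|$, $\Phi=\min(V^2,\sqrt d\,V)$ and $\Xi=\Phi+J+\tau^{12}$. By averaging, choose one envelope $W$ that serves in Lemma 2.5 for every $b_j$ and satisfies $|\xi(a)|\le C\sqrt R\,W$. Lemma 2.4 with $D=\sqrt d$ bounds $E\Phi W^2$. The Cauchy–Schwarz inequality, (2.7) and (2.12) handle the other two terms. Thus
$$E\,\Xi W^2\le C.\tag{2.13}$$

We claim that
$$\Delta^2\le Cg\,\Xi W^2,\qquad|\Delta-\Delta_1|\le C\sqrt{g/d}\;\Xi W.\tag{2.14}$$
Put $c=\hat\theta-\theta$ and $\tilde M=M(\tilde\theta,\theta)$. Always $\tilde M\le\tau$, and $\tilde M\le100/99$ on $\Omega$. The definition of $\hat\theta$ and (2.2) give $\|c\|\le\tau+\tilde M^3\sqrt d$. By (2.3) and Lemma 2.5,
$$|\Delta|\le C\sqrt g\,\|c\|\tilde M^2W,\qquad|\Delta_1|\le C\sqrt g\,VW\le C\sqrt{g/d}\,(d+\Phi)W.\tag{2.15}$$

*Case I. $\Omega$ holds, $V\le\sqrt d/(100K)$ and $J\le d/(100K)$.* Then
$$\|\Gamma_{\tilde\theta}\|_{\tilde\theta}\le\tilde M(\tau+V+J/\sqrt d)\le0.04\sqrt d\le\tfrac12d(\tilde\theta)^{1/2}.$$
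So the scoring step is taken and $c=N_{\tilde\theta}$. It follows that
$$\|c-N\|=J/\sqrt d,\qquad\|c\|^2\le2(\Phi+J),\qquad\max_k|c_k|\le\|c\|/\sqrt d\le1/(2K).$$
The first claim follows from (2.15). The second bound of Lemma 2.5 gives
$$|\Delta-\Delta_1|\le C\sqrt g\,\big(\|c\|^2/\sqrt d+\|c-N\|\big)W,$$
which proves the second claim.

*Case II. $\Omega$ holds, but Case I does not.* Then $\Xi\ge d/(100K)^2$ and $\|c\|\le2\sqrt d$. Both claims follow from (2.15).

*Case III. $\Omega$ fails.* Then $\sqrt d<100\tau$, so $\|c\|\le C\tau^4$ and $|\Delta|\le C\sqrt g\,\tau^6W$. Both claims again follow from (2.15).

Now (2.13) and (2.14) prove (2.9). They also give $|E\xi(a)(\Delta-\Delta_1)|\le C\sqrt{gR/d}$. By independence,
$$E[\xi(a)\xi(b_j)\chi(Q_j)]=2\langle a,Q_jb_j\rangle+\sum_i(E\xi_i^4-3)(Q_j)_{ii}a_i(b_j)_i.$$
Its absolute value is at most $C\|Q_j\|_{op}|a||b_j|\le C\sqrt{gR/d}$. Since
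$$E(\hat L-L)^2=R-2E\xi(a)\Delta+E\Delta^2$$
and $g\le2KR/d$, we obtain (2.10).

The estimator $\hat\theta$ is even in $\xi$, so $\Delta$ is odd. It is integrable by (2.9). Unbiasedness under symmetry follows, as in Kackar and Harville (1981).

In the Gaussian case $\xi(a)$ is independent of the contrasts, so $E\xi(a)\Delta=0$. Inequality (i) now holds for all orders. Repeating (2.12) with eighth moments gives $\|J\|_{(4)}\le C$, and $r\ge48$ gives $\|\tau^{12}\|_{(4)}\le C$. Hence $\|\Xi W\|_{(2)}\le C$ and $\|\Delta-\Delta_1\|_{(2)}\le C\sqrt{g/d}$. The Gaussian moment formula (Das, Jiang and Rao, 2004, Lemma 3.1) gives
$$E\Delta_1^2=2\sum_j|b_j|^2+4\sum_{j,l}\langle b_j,(Q_jQ_l+Q_lQ_j)b_l\rangle.$$
This is within $Cg/d$ of $g$, which proves (2.11). Q.E.D.

When the ratios are known, all coefficients can be pooled into one block. Then $K=1$, $g=0$, and $\hat L$ is exactly the BLUP of Huang and Lu (2001), whatever the value of $\hat\theta$. The distributional conditions are needed only to learn the ratios.

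The closest earlier results are asymptotic expansions. Das, Jiang and Rao (2004) justify the approximation $R+g$ for likelihood-based predictors in Gaussian models. Their general theorem requires high-order moment bounds and a representation of the BLUP with uniformly bounded coefficients. They verify this representation for balanced designs, and for Fay–Herriot and nested-error models under boundedness conditions. Formula (2.11) has the same second-order term, with a relative error that is uniform over all designs with $d\ge d_0$.

Without normality, Chen, Lahiri and Rao (2025), following Lahiri and Rao (1995), treat the Fay–Herriot model. They assume more than eight moments of the random effects, sampling variances bounded above and below, and uniformly small leverages. They need no density, and they compute the non-Gaussian second-order coefficient, which we only bound. Inequalities (2.9) and (2.10) hold in finite samples under any moment order above four, for several components and for arbitrary designs, including infinite-dimensional ones.

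Dicker and Erdogdu (2017) give finite-sample bounds for estimating two variance components. The oracle inequalities of Golubev (2010) and Bellec and Yang (2020) allow a deterministic signal, but concern Gaussian noise and one global loss. Our bound keeps the matrix form of the Gauss–Markov theorem, as the next corollary records.

**COROLLARY 2.7.** *Under the conditions of Theorem 2.6, the mean square error matrix of the adaptive BLUP for any finite list of targets is at most $1+C/d$ times that of the BLUP, in the positive semidefinite order.*

*For $K=2$, let $w_i\in[0,1]$ be the eigenvalues of $S_\theta((0,\delta_2^2))$. If $G$ is infinite-dimensional and this operator is compact, then $d=\sum w_i^2$. If $G$ is finite-dimensional and $\bar w$ is the mean eigenvalue, then*
$$\tfrac45\sum(w_i-\bar w)^2\le d\le4\sum(w_i-\bar w)^2.\tag{2.16}$$
*These formulas for $d$ hold at every $\theta$ and involve only the covariances.*

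*Proof.* For the first statement, apply (2.10) to linear combinations of the targets.

With $x=c/\theta$ and $y=x_2-x_1$, we have $\|c\|_\theta^2=\sum(x_1+yw_i)^2$. In the infinite-dimensional case this is finite only if $x_1=0$.

In dimension $n$, it equals $nz^2+sy^2$, where $z=x_1+y\bar w$ and $s=\sum(w_i-\bar w)^2\le n/4$. The lower bound follows from $\max x_k^2\le(|z|+|y|)^2\le\frac54(4z^2+y^2)$. For the upper bound, take $z=0$ and use $\max|x_k|\ge|y|/2$. Q.E.D.

*Remark 1 (Discrete laws).* The density bound was used only in Case I of Lemma 2.2. Suppose $\theta$ is known to lie in a set on which $M(\theta,\theta')\le M_0$, and intersect $\Theta_*$ with this set. That case then cannot occur for $\psi>M_0^2$. So Theorem 2.6 holds without densities, with $C$ depending also on $M_0$.

## 3. THE ADAPTIVE BLUP AND MINIMAXITY

Call a predictor *equivariant* if it is a linear unbiased predictor plus a measurable function of the contrasts. The adaptive BLUP is equivariant. In the absence of fixed effects, so is every predictor. The *excess* of a predictor at $\theta$ is its mean square error minus $R(\theta)$.

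**THEOREM 3.1.** *Let the $\xi_i$ be independent and Gaussian, and let $1\le d(\theta)<\infty$. For every target there is a $\theta'$ with $\|\theta'-\theta\|_\theta=1/2$ and $g(\theta')\le128Kg(\theta)$ such that every equivariant predictor has excess at least $g(\theta)/(800K)$ at $\theta$ or at $\theta'$.*

*Proof.* Normalize $\theta=\mathbf1$ as before. Choose $j$ with $|b_j|^2\ge g/(2K)$, and put $\theta'=\theta+c^j/2$. Its coordinates lie in $[1/2,3/2]$. By (2.3),
$$\hat L_{\theta'}-\hat L_\theta=X(h),\qquad h=\tfrac12S(\theta')^{-1}b_j,\qquad\frac g{18K}\le|h|^2\le g.$$
Moreover $b_{\theta'}(c)=S(\theta')^{-1}\{b(c)-S(c)h\}$, whose $|\cdot|_{\theta'}$-norm is at most $8\sqrt g\,\|c\|_{\theta'}$. This gives the bound on $g(\theta')$.

Let $P,P'$ be the two laws of the contrasts, and let $x_n$ be the eigenvalues of $Q_j/2$. The Kullback–Leibler divergence of $P'$ from $P$ is
$$\tfrac12\sum\{x_n-\log(1+x_n)\}\le\tfrac12\sum x_n^2=\tfrac18.$$
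By Pinsker's inequality, the total variation distance is at most $1/4$.

At each parameter, the error of the BLUP is independent of the contrasts. The excess of an equivariant predictor is therefore its mean square distance from that BLUP. Since $P(|X(h)|\ge|h|/2)>0.61$, the two excesses sum to at least
$$\frac12\int X(h)^2\min(dP,dP')\ge\frac{|h|^2}8(0.61-0.25)\ge\frac g{400K}.$$
Q.E.D.

*Remark 2 (Optimal order).* If $d(\theta)\ge16d_0$, Theorem 2.6 applies at both points. In the Gaussian model, $g(\theta)$ is thus the order of the cost of not knowing $\theta$, for each design and each target.

## 4. NECESSITY OF THE CONDITIONS

Consider the following model without fixed effects:
$$Y_0=\sqrt\gamma\,u_0+e_0,\qquad Y_i=u_i+e_i\quad(1\le i\le n),\qquad Y_i=e_i\quad(n<i\le2n).$$
The $e_i$ are independent standard normal variables, independent of the $u_i$. The $u_i$ are centered and uncorrelated, with unknown variance $\delta^2\ge1$. The variable $u_0$ is normal and independent of the others. The target is $L=\sqrt\gamma\,u_0$. By (2.16), $n/10\le d\le2n+1$.

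**THEOREM 4.1.** *In each of the following cases there are two laws of the stated kind such that every predictor has the stated error under one of them.*

(a) *Let $\gamma=1$ and $2\le p<4$. The $u_i/\delta$ are independent, with $p$th moments and densities bounded by absolute constants. The excess is at least $(2n)^{4/p-2}R/180$, which is of larger order than $R/d$.*

(b) *Let $\gamma=1$. The $u_i/\delta$ have uniformly sub-Gaussian marginal laws with bounded densities, but are only uncorrelated. The excess is at least $R/180$.*

(c) *Let $n$ and $C_1>0$ be given, and let $\gamma$ be sufficiently small. The $u_i/\delta$ are independent and uniformly sub-Gaussian, with no bound on their densities. The excess is greater than $C_1R$.*

*Proof.* The conditional mean of $L$ is $wY_0$, where $w=\gamma\delta^2/(1+\gamma\delta^2)$. Also $R=w<1$. So the excess of any predictor $\check L$ is $E(\check L-wY_0)^2$. The first law $P$ of the data is always Gaussian, with $\delta^2=1$. Primes refer to the second law.

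For (a), put $\pi=1/(2n)$ and $x=\pi^{1-2/p}$. Under $P'$ let $\delta^2=1+x$, and let $u_1,\dots,u_n$ be independent with law $(1-\pi)N(0,1)+\pi N(0,1+x/\pi)$. The $p$th moments are bounded because $\pi(x/\pi)^{p/2}=1$.

For (b), put $x=1$ and $\delta^2=2$, and give $(u_1,\dots,u_n)$ the law $\frac12N(0,I)+\frac12N(0,3I)$.

In both cases this vector has a standard normal component of weight at least $1/2$. The density of $Y_0$ under $P'$ is at least $\sqrt{2/3}$ times its density under $P$. Hence $P'\ge0.4P$. Since $w'-w\ge x/6$, the two excesses sum to at least $0.2(w'-w)^2E_PY_0^2\ge x^2/90$. This proves (a) and (b).

For (c), fix $\lambda\ge1$ and let $\gamma\le1$. Under $P'$ put $\delta^2=\lambda/\gamma$, and let $u_1,\dots,u_n$ be independent with law $\frac12N(0,1)+\frac12N(0,2\delta^2-1)$. Let $P''$ be $P$ with the law of $Y_0$ changed to $N(0,1+\lambda)$. Then $P'\ge2^{-n}P''$.

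On $\mathscr E=\{Y_0^2\le1+\lambda\}$ we have $dP''/dP\le e^{(1+\lambda)/2}$. Also $E_{P''}[(w'Y_0)^21_{\mathscr E}]\ge\lambda/11$. If the excess under $P$ is at most $C_1R$, then $E_P\check L^2\le2(C_1+1)\gamma$. The excess under $P'$ is then at least
$$2^{-n}\big\{\lambda/22-2(C_1+1)\gamma e^{(1+\lambda)/2}\big\}.$$
This exceeds $C_1$ if we first take $\lambda$ large and then $\gamma$ small. Q.E.D.

Part (b) shows that second-order assumptions, which suffice when the ratio is known, cannot give (1.2). Part (c) shows that without the density bound, no constant multiple of the oracle error is uniformly attainable, however large $d$ is.

## 5. EXAMPLES AND DISCUSSION

Both examples assume the two conditions of Section 2.

**EXAMPLE 1 (Linear mixed-effects models).** Let $Y=\mathbf X\beta+\sum_k\mathbf Z_ku_k$, where the coordinates of $u_k$ have variance $\theta_k$ and $\mathbf Z_1=I$. Put $\Sigma(c)=\sum c_k\mathbf Z_k\mathbf Z_k^T$, $\Sigma=\Sigma(\theta)$ and
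$$\mathbf P=\Sigma^{-1}-\Sigma^{-1}\mathbf X(\mathbf X^T\Sigma^{-1}\mathbf X)^{-}\mathbf X^T\Sigma^{-1}.$$
Then $\|c\|_\theta^2=\operatorname{tr}\{(\mathbf P\Sigma(c))^2\}$. Theorem 2.6 applies to every crossed or unbalanced design with $d\ge d_0$. Its constants do not depend on the number of fixed effects.

**EXAMPLE 2 (Nonparametric regression and deconvolution).** Let $K=2$, and let $Z_2$ be a wavelet series with independent coefficients and covariance operator $\mathbf W$. Let $A$ be the identity or a convolution, and suppose $Af$ is observed in Gaussian white noise of level $\sigma/\sqrt n$. Assume that the $A\phi_j$ are linearly independent and that the $i$th eigenvalue of $A\mathbf WA^*$ is of order $i^{-2\nu}$, with $\nu>1/2$.

Eliminating the fixed effects compresses this operator to a subspace of codimension $m$. By interlacing, $w_i\asymp\min(1,ni^{-2\nu})$ for fixed $\delta_2/\sigma$. Corollary 2.7 gives $d\asymp n^{1/(2\nu)}$. The error of the adaptive BLUP is therefore within a factor $1+O(n^{-1/(2\nu)})$ of the oracle error, uniformly over all targets. The wavelets need not diagonalize $A$, and their coefficients may be heavy-tailed.

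Three questions remain. The endpoint $p=4$ lies between Theorems 2.6 and 4.1. Nothing is claimed when $d<d_0$, as happens when some variance component is too small to be estimated. Finally, the tournament proves that the oracle can be approached but is not an efficient algorithm, and we do not know whether restricted maximum likelihood has the same uniform guarantee under heavy tails.

## REFERENCES

1. P. C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, *in* "Proc. 37th International Conference on Machine Learning," 2020; arXiv:1905.12517.
2. L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006), 273–325.
3. S. Chen, P. Lahiri, and J. N. K. Rao, Mean squared prediction error estimators of the empirical best linear unbiased predictor of a small area mean under a semi-parametric Fay–Herriot model, *Survey Methodology* **51** (2025); arXiv:2409.16409.
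4. K. Das, J. Jiang, and J. N. K. Rao, Mean squared error of empirical predictor, *Ann. Statist.* **32** (2004), 818–840.
5. L. H. Dicker and M. A. Erdogdu, Flexible results for quadratic forms with applications to variance components estimation, *Ann. Statist.* **45** (2017), 386–414.
6. Y. Golubev, On universal oracle inequalities related to high-dimensional linear models, *Ann. Statist.* **38** (2010), 2751–2780.
7. D. Harville, Extension of the Gauss–Markov theorem to include the estimation of random effects, *Ann. Statist.* **4** (1976), 384–395.
8. S.-Y. Huang and H. H.-S. Lu, Extended Gauss–Markov theorem for nonparametric mixed-effects models, *J. Multivariate Anal.* **76** (2001), 249–266.
9. R. N. Kackar and D. A. Harville, Unbiasedness of two-stage estimation and prediction procedures for mixed linear models, *Comm. Statist. Theory Methods* **10** (1981), 1249–1261.
10. R. N. Kackar and D. A. Harville, Approximations for standard errors of estimators of fixed and random effects in mixed linear models, *J. Amer. Statist. Assoc.* **79** (1984), 853–862.
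11. P. Lahiri and J. N. K. Rao, Robust estimation of mean squared error of small area estimators, *J. Amer. Statist. Assoc.* **90** (1995), 758–766.
12. L. Le Cam, On the asymptotic theory of estimation and testing hypotheses, *in* "Proc. Third Berkeley Symp. Math. Statist. Probab.," Vol. 1, pp. 129–156, 1956.
13. E. Parzen, An approach to time series analysis, *Ann. Math. Statist.* **32** (1961), 951–989.
14. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* **22** (1994), 1679–1706.
15. N. G. N. Prasad and J. N. K. Rao, The estimation of the mean squared error of small-area estimators, *J. Amer. Statist. Assoc.* **85** (1990), 163–171.
16. M. Rudelson and R. Vershynin, Small ball probabilities for linear images of high-dimensional distributions, *Int. Math. Res. Not.* (2015), 9594–9617.
17. P. Whittle, Bounds for the moments of linear and quadratic forms in independent variables, *Theory Probab. Appl.* **5** (1960), 302–305.
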